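\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE \bf An Elementary Proof of the Single Frequency Design
for Bernoulli-Gaussian Physical Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a physical watermark that combines a stationary Gaussian input with
independent Bernoulli packet drops in an LQG control loop. Weerakkody, Ozel, and
Sinopoli showed that, under a cost budget and a decay condition on the
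autocovariance, a rank one, single frequency watermark with two hidden states
maximizes the mean statistic of a correlation detector. We give a short,
self-contained proof. One completion of squares yields both mean square
stability and the control cost, which depends on the Gaussian input only through
its covariance at lag zero. One periodogram average then compares every
watermark directly with the rank one, single frequency watermarks. Neither
Bochner's theorem nor a rank reduction is needed. The result holds at every drop
probability that meets the budget, and hence at an optimal drop probability
whenever there is one. We prove that there is one if the budget is feasible but
rules out dropping every packet, and we show by example that otherwise there may
be none. Finally, we apply the same argument to stationary Markovian drops with
fixed transition probabilities that meet the budget.
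\end{abstract}

\section{Introduction}
Cyber-physical systems act on whatever their sensors report, and this makes
forged measurements a threat to the infrastructure they run \cite{Cardenas}.
Stuxnet showed that the threat is a practical one \cite{Chen}. An adversary who
replays old measurements is especially hard to notice, since the data have the
statistics that the operator expects.

Physical watermarking counters such an adversary by adding a secret random
signal to the control input and looking for its effect at the sensors. The idea
was introduced in \cite{Mo2009}, and \cite{Kumar} studies its guarantees against
more general attacks. A watermark degrades control performance, so its
distribution must be chosen with care. For independent and identically
distributed (IID) Gaussian watermarks, \cite{Chabukswar} finds an optimal
covariance of rank one, and \cite[Theorem 2]{Liu} obtains such a covariance from
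a generalized eigenvector. Rank one designs also appear in quickest detection
\cite{Naha}. For stationary Gaussian watermarks, \cite{Mo2014} shows that a
single frequency suffices. Weerakkody, Ozel, and Sinopoli
\cite[Theorem 12]{WOS} carry this conclusion over to a loop with Bernoulli
packet drops and a correlation detector. Their theorem is the subject of this
paper.

However, the only proof of it that we know is long and is spread over several
papers. In \cite{WOS}, stability is deduced from the Markovian case, by
comparing two monotone matrix iterations and invoking a convergence lemma from
\cite{Garone}. The cost and the correlation are expanded over all lags. Both are
then moved to the frequency domain with Bochner's theorem for matrix valued
measures and a limit of Riemann sums. The reduction to one frequency is imported
from the proof of \cite[Theorem 6]{Mo2014}, and the reduction to rank one from
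\cite[Theorem 7]{Chabukswar}.

We replace this chain with two observations. First, the Riccati equation gives a
one step identity in which the state and the watermark have no cross term. This
identity proves stability, and it shows that temporal correlation in the
watermark costs nothing. Second, a finite Fourier sum at a random frequency
writes every allowed autocovariance, up to a taper that tends to one, as an
average of rank one, single frequency autocovariances. This performs both
reductions at once. The proof, given in full in Section \ref{sec:design}, uses
no result from the watermarking literature.

The tools are classical. Completion of squares is standard in LQG control
\cite{Astrom}, as is the Lyapunov argument for randomly switched systems
\cite{Costa}. For IID Gaussian inputs, the cost formula is known from
\cite{Mo2009} and \cite[Theorem 7]{WOS}, and \cite{Jang} gives a risk sensitive
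counterpart. Our average is the Fej\'er mean that opens the textbook proof of
Herglotz's theorem \cite[Section 4.3]{Brockwell}. The idea of using linearity to
bound every watermark by the best single frequency is due to \cite{Mo2014}, and
our formula for the correlation is a rearrangement of the one in \cite{WOS}. Our
contribution is the shorter route through these ideas.

Two supplements follow, and the main proof needs neither. The statement in
\cite{WOS} refers to an optimal drop probability. Section \ref{sec:drop} gives a
condition under which one exists and an example in which none does. Section
\ref{sec:markov} treats Markovian drops with fixed transition probabilities.

\section{System Model}
We use the model of \cite{WOS}. The plant is
\begin{equation}
x_{k+1} = Ax_k + Bu_{k,c} + w_k, \quad y_k = Cx_k + v_k,
\end{equation}
with $x_k \in \mathbb{R}^n$, $u_{k,c} \in \mathbb{R}^p$, and
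$y_k \in \mathbb{R}^m$. The noises $w_k \sim \mathcal{N}(0,Q)$ and
$v_k \sim \mathcal{N}(0,R)$ are IID with $Q,R \succ 0$. The pair $(A,B)$ is
controllable and $(A,C)$ is observable. Writing $\|x\|_M^2 \triangleq x^TMx$, we
measure performance by
\begin{equation}
\bar J = \lim_{N\to\infty} \frac1N \sum_{k=0}^{N-1}
\E\left[\|x_k\|_W^2 + \|u_{k,c}\|_U^2\right],
\end{equation}
where $W,U \succ 0$. As in \cite{WOS}, the loop has been running since
$k=-\infty$.

The operator learns each applied input and runs the steady state Kalman filter,
with gain $K$ and prediction error covariance $P$. The error
$e_k = x_k - \hat x_{k|k}$ is therefore a stationary, zero mean, linear function
of $w_{-\infty:k-1}$ and $v_{-\infty:k}$ alone. Its covariance is
$\bar P = P - KCP$.

\subsection{Control with Packet Drops}
Let $\eta_k \in \{0,1\}$ indicate whether the input at time $k$ is delivered.
The $\eta_k$ are IID with drop probability $p_d$, and we put
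$q \triangleq 1-p_d$. The LQG gain $L$ is determined by the modified Riccati
equation \cite{Schenato}
\begin{equation}
\begin{aligned}
S &= A^TSA + W - qL^TGL, \\
G &= B^TSB + U, \quad L = -G^{-1}B^TSA.
\end{aligned} \label{eq:riccati}
\end{equation}
We call $p_d \in [0,1]$ \textit{admissible} if \eqref{eq:riccati} has a solution
$S \succeq 0$. This is what the finite cost hypothesis of \cite{WOS} provides,
and it is all that we use. The solution is unique, as we check in the appendix.
The cost without a Gaussian watermark is
\begin{equation}
J_{(b)}(p_d) = \tr(SQ) + q\tr(L^TGL\bar P).
\end{equation}
In \cite{WOS}, our $q,S,L$ are written $\bar p_d, S_{(b)}, L_{(b)}$.

\subsection{The Bernoulli-Gaussian Watermark}
The applied input is $u_{k,c} = \eta_k(L\hat x_{k|k} + \Delta u_k)$. The
watermark $\Delta u_k$ is the output of a stationary, zero mean, Gaussian hidden
Markov model (HMM)
\begin{equation}
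\zeta_{k+1} = A_\omega\zeta_k + \psi_k, \quad \Delta u_k = C_h\zeta_k,
\end{equation}
where $\psi_k \sim \mathcal{N}(0,\Psi)$ is IID. The four sequences $\{w_k\}$,
$\{v_k\}$, $\{\eta_k\}$, $\{\Delta u_k\}$ are mutually independent. Let
$\Gamma(d) \triangleq \E[\Delta u_k\Delta u_{k+d}^T]$. To limit how well the
watermark can be predicted, the designer fixes $0<\bar\rho\le1$ and imposes the
following condition.

\noindent\textbf{Assumption 1:} The sequence
$\tilde\Gamma(d) \triangleq \bar\rho^{-|d|}\Gamma(d)$ is the autocovariance of
some stationary Gaussian process.

\section{A Correlation Detector}
The defender simulates the response to the watermark alone:
\begin{equation}
x'_{k+1} = Ax'_k + Bu'_k, \quad u'_k = \eta_k(Lx'_k + \Delta u_k).
\label{eq:virtual}
\end{equation}
The detector is built on $y_k^Ty'_k$, where $y'_k = Cx'_k$. If the measurements
are forged independently of the watermark, this statistic has mean zero
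\cite[Theorem 6]{WOS}. The defender therefore wants its mean under normal
operation, $\mathcal{H}_0$, to be large. For a budget $\delta$, the design
problem is
\begin{equation}
\begin{aligned}
&\underset{p_d,\ \mathrm{HMM}}{\text{maximize}}
&& \mathcal{D}(\Gamma) \triangleq \lim_{k\to\infty}\E[y_k^Ty'_k \,|\, \mathcal{H}_0] \\
&\text{subject to}
&& \bar J \le \delta, \ \text{Assumption 1}, \ p_d \text{ admissible}.
\end{aligned} \label{eq:design}
\end{equation}
All expectations below are taken under $\mathcal{H}_0$.

\section{The Watermark Design} \label{sec:design}
In Lemma \ref{lem:square} and Theorems \ref{thm:cost} and \ref{thm:corr}, we fix
an admissible $p_d$. Define
\begin{align*}
&F \triangleq A+BL, \quad \bar A \triangleq A+qBL, \quad
A_k \triangleq A+\eta_kBL, \\
&\Phi_{k,d} \triangleq A_{k-1}\cdots A_{k-d}, \quad \Phi_{k,0} \triangleq I,
\end{align*}
and $\sym[Z] \triangleq (Z+Z^T)/2$. We start with the identity that drives the
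analysis.

\begin{lemma} \label{lem:square}
For fixed $x \in \mathbb{R}^n$ and $r \in \mathbb{R}^p$, the input
$u = \eta_k(Lx+r)$ satisfies
\begin{equation}
\E\left[\|x\|_W^2 + \|u\|_U^2 + \|Ax+Bu\|_S^2\right] = \|x\|_S^2 + q\|r\|_G^2.
\label{eq:square}
\end{equation}
Moreover, $\E\|\Phi_{k,d}\|^2 \le c\,\theta^d$ for some constants $c$ and
$\theta<1$.
\end{lemma}
\begin{proof}
Since $B^TSA = -GL$, we have
\begin{equation*}
\|u\|_U^2 + \|Ax+Bu\|_S^2 = \|Ax\|_S^2 + \|u-Lx\|_G^2 - \|Lx\|_G^2.
\end{equation*}
The last two terms equal $\eta_k(\|r\|_G^2 - \|Lx\|_G^2)$. Taking the mean and
using \eqref{eq:riccati} gives \eqref{eq:square}. With $r=0$, we get
$S \succeq W \succ 0$ and
\begin{equation*}
\E\|A_kx\|_S^2 \le \|x\|_S^2 - \|x\|_W^2 \le \theta\|x\|_S^2,
\end{equation*}
where $\theta = 1-\lambda_{\min}(W)/\lambda_{\max}(S)$. The $A_k$ are
independent, so $\E\|\Phi_{k,d}x\|_S^2 \le \theta^d\|x\|_S^2$. Summing over a
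basis of $\mathbb{R}^n$ gives the bound.
\end{proof}

Let $\mathcal{L}(Z) \triangleq qFZF^T + p_dAZA^T$. By the lemma,
$\bar A^d = \E[\Phi_{k,d}]$ and
$\mathcal{L}^d(Z) = \E[\Phi_{k,d}Z\Phi_{k,d}^T]$ decay geometrically. Thus
$\bar A$ is Schur stable and $I-\mathcal{L}$ is invertible. We set
$L_1 \triangleq q(I-\mathcal{L})^{-1}$, so that $L_1(Z)$ is the unique solution
of $L_1(Z) = \mathcal{L}(L_1(Z)) + qZ$ for any real or complex $Z$.

Unrolling the dynamics from $k=-\infty$ gives
\begin{align}
x'_k &= \sum_{d\ge1}\Phi_{k,d-1}\,\eta_{k-d}B\Delta u_{k-d}, \label{eq:series1}\\
x_k - x'_k &= \sum_{d\ge1}\Phi_{k,d-1}(w_{k-d} - \eta_{k-d}BLe_{k-d}).
\label{eq:series2}
\end{align}
The drops are independent of $\Delta u$, $w$, and $e$, so both series converge in
mean square by the lemma. In particular, all signals are stationary with finite
variance. We now compute the cost.

\begin{theorem} \label{thm:cost}
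For any stationary watermark,
\begin{equation}
\bar J - J_{(b)}(p_d) = q\tr(G\Gamma(0))
= \E\left[\|x'_k\|_W^2 + \|u'_k\|_U^2\right]. \label{eq:cost}
\end{equation}
\end{theorem}
\begin{proof}
We have $u_{k,c} = \eta_k(Lx_k + r_k)$ with $r_k = \Delta u_k - Le_k$. The pair
$(x_k,r_k)$ is independent of $\eta_k$, so we may average \eqref{eq:square} over
it. Since $w_k$ is independent of $(x_k,u_{k,c})$, the result is
\begin{equation*}
\bar J + \E\|x_{k+1}\|_S^2 - \tr(SQ) = \E\|x_k\|_S^2 + q\,\E\|r_k\|_G^2.
\end{equation*}
The terms in $x_k$ and $x_{k+1}$ cancel by stationarity, and
$\Cov(r_k) = \Gamma(0) + L\bar PL^T$. This proves the first equality. Averaging
\eqref{eq:square} over $(x'_k,\Delta u_k)$ instead proves the second.
\end{proof}

Next, we compute the correlation. Let $X \triangleq \E[x'_k{x'_k}^T]$ and
$Y \triangleq \E[x'_k\Delta u_k^T]$.

\begin{theorem} \label{thm:corr}
For any stationary watermark, we have $\mathcal{D}(\Gamma) = \tr(CXC^T)$, where
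\begin{align}
X &= L_1\left(2\sym[FYB^T] + B\Gamma(0)B^T\right), \label{eq:X}\\
Y &= q\sum_{d\ge1}\bar A^{d-1}B\Gamma(d). \label{eq:Y}
\end{align}
\end{theorem}
\begin{proof}
Given $\{\eta_k,\Delta u_k\}$, the state $x'_k$ is fixed, while $v_k$ and
\eqref{eq:series2} have mean zero. Hence $\E[y_k^Ty'_k] = \tr(CXC^T)$.
Multiplying \eqref{eq:series1} by $\Delta u_k^T$ and taking the mean gives
\eqref{eq:Y}. Finally, $x'_{k+1}$ is $Fx'_k + B\Delta u_k$ if $\eta_k=1$ and
$Ax'_k$ otherwise. Therefore
$X = \mathcal{L}(X) + q(2\sym[FYB^T] + B\Gamma(0)B^T)$, which is \eqref{eq:X}.
\end{proof}

Since $\bar A^d$ decays geometrically, Theorem \ref{thm:corr} shows that
\begin{equation}
\mathcal{D}(\Gamma) = \sum_{d\ge0}\tr(D_d\Gamma(d)), \quad
\sum_{d\ge0}\|D_d\| < \infty, \label{eq:linear}
\end{equation}
for real matrices $D_d$ that do not depend on the Gaussian input. We can now
state and prove the theorem of \cite{WOS}. We write $h^\ct$ for the conjugate
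transpose of $h$.

\begin{theorem} \label{thm:main}
Consider the problem
\begin{equation}
\begin{aligned}
&\underset{\omega,H,p_d}{\text{maximize}}
&& \tr(CF_2(\omega,H,p_d)C^T) \\
&\text{subject to}
&& J_{(b)}(p_d) + F_1(\omega,H,p_d) \le \delta, \\
&&& p_d \text{ admissible}, \quad 0 \le \omega \le 0.5, \\
&&& H \in \mathbb{C}^{p\times p}, \quad H \succeq 0,
\end{aligned} \label{eq:reduced}
\end{equation}
where $s = \exp(2\pi j\omega)$ and
\begin{align*}
F_2 &= 2\real\left(2\sym[L_1(M_2HB^T)] + L_1(BHB^T)\right), \\
F_1 &= \tr(U\Theta) + \tr\left((W + qL^TUL)F_2\right), \\
\Theta &= 2\real\left(2\sym[qM_1H] + qH\right), \\
M_1 &= q\bar\rho s\,L(I - s\bar\rho\bar A)^{-1}B, \\
M_2 &= q\bar\rho s\,F(I - s\bar\rho\bar A)^{-1}B.
\end{align*}
Problems \eqref{eq:design} and \eqref{eq:reduced} are equivalent, in the
following sense.
\begin{enumerate}
\item Fix an admissible $p_d$. If $J_{(b)}(p_d) > \delta$, both problems are
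infeasible. Otherwise both attain their maxima, and the maxima are equal. Every
feasible $(\omega,H)$ is realized by an HMM that is feasible for
\eqref{eq:design} and has the same cost and objective value.
\item For each feasible $p_d$, problem \eqref{eq:reduced} has a maximizer
$(\omega_*,H_*)$ with $H_* = hh^\ct$ and $h \in \mathbb{C}^p$. A maximizer of
\eqref{eq:design} for that $p_d$ is the HMM with $\Cov(\zeta_0) = I$ and
\begin{equation}
\begin{aligned}
A_\omega &= \bar\rho\begin{bmatrix}
\cos(2\pi\omega_*) & -\sin(2\pi\omega_*) \\
\sin(2\pi\omega_*) & \cos(2\pi\omega_*)\end{bmatrix}, \\
C_h &= \sqrt2\begin{bmatrix}\real h & \imag h\end{bmatrix}, \quad
\Psi = (1-\bar\rho^2)I.
\end{aligned} \label{eq:hmm}
\end{equation}
\item When $p_d$ is free, the two problems have the same supremum and the same
optimal drop probabilities. Each optimal ${p_d}_*$ belongs to an optimal triple
$(hh^\ct,\omega_*,{p_d}_*)$, and \eqref{eq:hmm} is then an optimal HMM.
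\end{enumerate}
\end{theorem}

\begin{proof}
Fix an admissible $p_d$, and for $d \ge 0$ define
\begin{equation*}
\Gamma_{\omega,H}(d) \triangleq 2\bar\rho^{\,d}\real(s^dH).
\end{equation*}

\noindent\textit{Step 1: Realize $\Gamma_{\omega,H}$ by an HMM}:\\
Form \eqref{eq:hmm} from any $\omega$ and $h$. It is stationary because
$A_\omega A_\omega^T + \Psi = I$. The vector $b = (1,j)^T$ satisfies
$\real(bb^\ct) = I$, $A_\omega^Tb = \bar\rho sb$, and $C_hb = \sqrt2h$. Hence its
autocovariance is
\begin{equation*}
C_h(A_\omega^T)^dC_h^T = \real\left(C_h(A_\omega^T)^d\,bb^\ct C_h^T\right)
= \Gamma_{\omega,hh^\ct}(d).
\end{equation*}
The same construction with $1$ in place of $\bar\rho$ realizes $\tilde\Gamma$, so
Assumption 1 holds. For a general $H = \sum_i h_ih_i^\ct \succeq 0$, we add
independent HMMs of this form.

\noindent\textit{Step 2: Identify $F_1$ and $F_2$}:\\
For $\Gamma = \Gamma_{\omega,H}$, the series \eqref{eq:Y} is geometric. It gives
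\begin{equation*}
LY = 2\real(M_1H), \quad FY = 2\real(M_2H).
\end{equation*}
Since $L_1$ commutes with $\real$ and $\sym$, \eqref{eq:X} reads $X = F_2$. From
\eqref{eq:virtual},
\begin{align*}
\E[u'_k{u'_k}^T] &= q\left(LXL^T + 2\sym[LY] + \Gamma(0)\right) \\
&= qLF_2L^T + \Theta.
\end{align*}
Thus $F_1 = \E[\|x'_k\|_W^2 + \|u'_k\|_U^2]$, and \eqref{eq:cost} gives
\begin{equation}
F_1 = \bar J - J_{(b)}(p_d) = 2q\tr(GH). \label{eq:F1}
\end{equation}
So \eqref{eq:reduced} is exactly \eqref{eq:design} restricted to the watermarks
of Step 1. By \eqref{eq:cost}, both are infeasible if $J_{(b)}(p_d) > \delta$,
and we assume from now on that $J_{(b)}(p_d) \le \delta$. If $q=0$, both
objectives vanish and $h=0$ is optimal. We therefore also assume $q>0$.

\noindent\textit{Step 3: Average over a random frequency}:\\
By \eqref{eq:linear}, $\mathcal{D}(\Gamma_{\omega,hh^\ct})$ is continuous in
$(\omega,h)$. Let $\lambda \ge 0$ be its maximum on the compact set
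$0 \le \omega \le 0.5$, $2q\,h^\ct Gh = 1$, attained at $(\omega_*,h_0)$. By
scaling $h$, we have
\begin{equation}
\mathcal{D}(\Gamma) \le \lambda\,q\tr(G\Gamma(0)) \label{eq:bound}
\end{equation}
for every $\Gamma = \Gamma_{\omega,hh^\ct}$ with $0 \le \omega \le 0.5$. We claim
that \eqref{eq:bound} holds for every $\Gamma$ satisfying Assumption 1.

Let $\tilde u_k$ be a zero mean process with autocovariance $\tilde\Gamma$. Draw
$\omega$ uniformly from $[0,0.5]$, independently of $\tilde u$, and set
\begin{equation*}
h = \frac{1}{\sqrt{2N}}\sum_{k=1}^N s^k\tilde u_k.
\end{equation*}
For an integer $i$, the mean of $\cos(2\pi i\omega)$ is $1$ if $i=0$ and $0$
otherwise. Consequently, for $d \ge 0$,
\begin{align*}
\E[\Gamma_{\omega,hh^\ct}(d)]
&= \frac{\bar\rho^{\,d}}{N}\sum_{k,l=1}^N
\E[\cos(2\pi(k+d-l)\omega)]\,\tilde\Gamma(l-k) \\
&= \max(1-d/N,\,0)\,\Gamma(d).
\end{align*}
Apply \eqref{eq:bound} to each realization of $\Gamma_{\omega,hh^\ct}$ and take
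the mean. We may do so term by term in \eqref{eq:linear}, since
$\|\Gamma_{\omega,hh^\ct}(d)\| \le 2\|h\|^2$. This yields
\begin{equation*}
\sum_{d=0}^{N-1}\left(1-\frac dN\right)\tr(D_d\Gamma(d))
\le \lambda\,q\tr(G\Gamma(0)).
\end{equation*}
As $\Gamma$ is bounded and $\sum_d\|D_d\| < \infty$, letting $N\to\infty$ proves
the claim.

\noindent\textit{Step 4: Attain the bound}:\\
By \eqref{eq:bound} and \eqref{eq:cost}, no feasible watermark has correlation
above $\lambda(\delta - J_{(b)}(p_d))$. The HMM \eqref{eq:hmm} with
$h = (\delta - J_{(b)}(p_d))^{1/2}h_0$ has cost $\delta$ and attains this value.
This proves parts 1 and 2. Since they hold at every admissible $p_d$, part 3
follows.
\end{proof}

\begin{remark}
By \eqref{eq:F1}, the budget constraint does not involve $\omega$, and for $q>0$
no semidefinite program has to be solved. Let $\Pi$ solve
$\Pi = C^TC + qF^T\Pi F + p_dA^T\Pi A$. Then $\tr(CL_1(Z)C^T) = q\tr(\Pi Z)$, so
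the objective of \eqref{eq:reduced} is $2q\tr(\Xi(\omega)H)$ with
\begin{equation*}
\Xi(\omega) = B^T\Pi B + B^T\Pi M_2 + M_2^\ct\Pi B.
\end{equation*}
Hence $\lambda = \max_\omega\lambda_{\max}(G^{-1}\Xi(\omega))$, and $h$ is a
corresponding eigenvector. This parallels \cite[Theorem 2]{Liu}, which concerns
IID watermarks without drops.
\end{remark}

\section{Choosing the Drop Probability} \label{sec:drop}
The statement in \cite{WOS} refers to an optimal triple with no further
condition, while the argument there works at a fixed $p_d$. Part 3 of Theorem
\ref{thm:main} supplies such a triple whenever \eqref{eq:design} has a maximizer
at all. This qualification cannot be removed.

\begin{proposition} \label{prop:exist}
(a) Suppose \eqref{eq:design} is feasible for some $p_d$ but not for $p_d=1$.
Then an optimal drop probability exists. In particular, one exists whenever
\eqref{eq:design} is feasible and $A$ is not Schur stable.

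(b) For the scalar system with $A = 1/2$, $B=C=Q=R=W=U=1$, $\bar\rho = 1/10$, and
$\delta = 25/3$, the supremum of \eqref{eq:design} equals $4$ and is not
attained.
\end{proposition}

We defer the proof to the appendix. In (b), the supremum is approached by
watermarks that are ever larger and ever more rarely delivered. At $p_d=1$ the
correlation falls to zero.

\section{Markovian Drops} \label{sec:markov}
Now let $\{\eta_k\}$ be a stationary Markov chain with transition probabilities
$\pi_{il}$, where $\pi_{01} = \alpha$, $\pi_{10} = \beta$, and
$0 < \alpha,\beta \le 1$. Put $q = \alpha/(\alpha+\beta)$. The gain is determined
by the coupled equations \cite{Garone}
\begin{equation}
\begin{aligned}
V_i &= A^T(\pi_{i0}V_0 + \pi_{i1}V_1)A + W - \pi_{i1}L^TGL, \\
G &= B^TV_1B + U, \quad L = -G^{-1}B^TV_1A,
\end{aligned} \label{eq:coupled}
\end{equation}
for $i \in \{0,1\}$. Here $V_0,V_1$ are the matrices $S_{(m)},R_{(m)}$ of
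\cite{WOS}. The cost without a Gaussian watermark is
\begin{equation*}
J_{(m)} = \tr\left(((1-q)V_0 + qV_1)Q\right) + q\tr(L^TGL\bar P).
\end{equation*}

\begin{theorem} \label{thm:markov}
Fix $\alpha,\beta$ such that \eqref{eq:coupled} has a solution
$V_0,V_1 \succeq 0$.
\begin{enumerate}
\item Every stationary watermark has cost $\bar J = J_{(m)} + q\tr(G\Gamma(0))$.
\item If $J_{(m)} \le \delta$, then an HMM of the form \eqref{eq:hmm} maximizes
$\mathcal{D}(\Gamma)$ subject to $\bar J \le \delta$ and Assumption 1.
\item If $\Delta u_k \sim \mathcal{N}(0,\mathcal{Q})$ is IID, then
$\mathcal{D}(\Gamma) = \tr(C((1-q)X_0 + qX_1)C^T)$, where $(X_0,X_1)$ is the
unique solution of
\begin{equation}
\begin{aligned}
X_0 &= A(\pi_{00}X_0 + \pi_{01}X_1)A^T, \\
X_1 &= F(\pi_{10}X_0 + \pi_{11}X_1)F^T + B\mathcal{Q}B^T.
\end{aligned} \label{eq:Xi}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is also deferred to the appendix. For IID inputs, parts 1 and 3 are
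\cite[Theorems 7 and 8]{WOS}. Part 2 treats, at fixed $\alpha$ and $\beta$, the
combination left for future work in \cite[Remark 10]{WOS}.

\section{Conclusion and Future Work}
In this paper, we derived the single frequency design of \cite{WOS} from a
completion of squares and a periodogram average. We also showed that the drop
probability need not have an optimal value when the budget allows every packet
to be dropped. Our argument relies on the objective being linear in the
autocovariance. Criteria that account for the variance of the detection
statistic lack this property, and their optimal watermarks remain to be studied.

\begin{thebibliography}{99}
\bibitem{Cardenas}
A.~A. C\'ardenas, S.~Amin, and S.~S. Sastry, ``Secure control: Towards
survivable cyber-physical systems,'' in \emph{28th Int. Conf. on Distributed
Computing Systems Workshops}, 2008, pp. 495--500.

\bibitem{Chen}
T.~M. Chen, ``Stuxnet, the real start of cyber warfare?'' \emph{IEEE Network},
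vol.~24, no.~6, pp. 2--3, 2010.

\bibitem{Mo2009}
Y.~Mo and B.~Sinopoli, ``Secure control against replay attacks,'' in \emph{47th
Allerton Conf. on Communication, Control, and Computing}, 2009, pp. 911--918.

\bibitem{Kumar}
B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of
networked cyber-physical systems,'' \emph{Proceedings of the IEEE}, vol.~105,
no.~2, pp. 219--240, 2017.

\bibitem{Chabukswar}
Y.~Mo, R.~Chabukswar, and B.~Sinopoli, ``Detecting integrity attacks on SCADA
systems,'' \emph{IEEE Trans. on Control Systems Technology}, vol.~22, no.~4,
pp. 1396--1407, 2014.

\bibitem{Liu}
H.~Liu, Y.~Mo, J.~Yan, L.~Xie, and K.~H. Johansson, ``An online approach to
physical watermark design,'' arXiv:1911.01868, 2019.

\bibitem{Naha}
A.~Naha, A.~Teixeira, A.~Ahl\'en, and S.~Dey, ``Quickest detection of deception
attacks in networked control systems with physical watermarking,''
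arXiv:2101.01466, 2021.

\bibitem{Mo2014}
Y.~Mo, S.~Weerakkody, and B.~Sinopoli, ``Physical authentication of control
systems: Designing watermarked control inputs to detect counterfeit sensor
outputs,'' \emph{IEEE Control Systems Magazine}, vol.~35, no.~1, pp. 93--109,
2015.

\bibitem{WOS}
S.~Weerakkody, O.~Ozel, and B.~Sinopoli, ``A Bernoulli-Gaussian physical
watermark for detecting integrity attacks in control systems,''
arXiv:1710.01105, 2017.

\bibitem{Garone}
Y.~Mo, E.~Garone, and B.~Sinopoli, ``LQG control with Markovian packet loss,''
in \emph{European Control Conference}, 2013, pp. 2380--2385.

\bibitem{Astrom}
K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}. Academic
Press, 1970.

\bibitem{Costa}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov
Jump Linear Systems}. Springer, 2005.

\bibitem{Jang}
Y.~Jang, ``On the invariance of risk-sensitive LQR gain under input
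randomization,'' arXiv:2609.02363, 2026.

\bibitem{Brockwell}
P.~J. Brockwell and R.~A. Davis, \emph{Time Series: Theory and Methods},
2nd~ed. Springer, 1991.

\bibitem{Schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry,
``Foundations of control and estimation over lossy networks,''
\emph{Proceedings of the IEEE}, vol.~95, no.~1, pp. 163--187, 2007.
\end{thebibliography}

\section{Appendix: Proof of Proposition \ref{prop:exist}}
\begin{proof}
We first check that \eqref{eq:riccati} has at most one solution $S \succeq 0$.
Let $\hat S \succeq 0$ be another, with gain $\hat L$, and put
$\hat A_k = A + \eta_kB\hat L$. Write \eqref{eq:square} for $S$ with
$r = (\hat L - L)x$, and subtract \eqref{eq:square} for $\hat S$ with $r=0$. This
gives $S - \hat S \preceq \E[\hat A_k^T(S-\hat S)\hat A_k]$. Iterating and
applying Lemma \ref{lem:square} to $\hat S$ shows that $S \preceq \hat S$. By
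symmetry, $S = \hat S$.

\noindent\textit{Part (a)}: Consider the pairs $(p_d,S)$ with $S \succeq 0$ that
satisfy \eqref{eq:riccati} and $J_{(b)} \le \delta$. They form a closed set,
since $G \succeq U \succ 0$. The set is bounded, since $\tr(SQ) \le \delta$ and
$Q \succ 0$. It is thus compact and, by hypothesis, nonempty with $q$ bounded
away from zero. By \eqref{eq:F1}, the feasible tuples $(p_d,S,\omega,H)$ of
\eqref{eq:reduced} also form a compact set. The objective is continuous on this
set, because $I-\mathcal{L}$ and $I - s\bar\rho\bar A$ are invertible at each of
its points. Hence it attains its maximum. Finally, if $p_d=1$ is admissible, then
$A = \bar A$ is Schur stable.

\noindent\textit{Part (b)}: Here \eqref{eq:riccati} reads
\begin{equation*}
S = \frac43 - \frac{qS^2}{3(S+1)}, \quad L = -\frac{S}{2(S+1)}.
\end{equation*}
For every $q \in [0,1]$ there is a solution $S \in [1,4/3]$. It follows that
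$L \le -1/4$, $0 < F \le 1/4$, $0 < \bar A \le 1/2$, and
$J_{(b)} \ge S \ge (4-q)/3$.

Assumption 1 gives $|\Gamma(d)| \le 10^{-d}\Gamma(0)$, so
$|Y| \le \frac{2}{19}q\Gamma(0)$ by \eqref{eq:Y}. By \eqref{eq:X},
$X \ge q(\Gamma(0) + 2FY) \ge \frac{18}{19}q\Gamma(0)$. Thus $|Y| \le X/9$.
Squaring $x'_{k+1} = x'_k/2 + u'_k$ gives
$\E[(u'_k)^2] = \frac34X - q(LX+Y)$. Therefore, by \eqref{eq:cost},
\begin{equation}
\bar J - J_{(b)} = \tfrac74X - q(LX+Y) \ge \left(\tfrac74 + \tfrac q8\right)X.
\label{eq:example}
\end{equation}
For $q>0$, every feasible watermark then has
\begin{equation*}
\mathcal{D}(\Gamma) = X \le \frac{7+q/3}{7/4+q/8} < 4,
\end{equation*}
while $X=0$ for $q=0$. On the other hand, take $q>0$ and an IID watermark with
$\bar J = \delta$. It satisfies Assumption 1 and has $Y=0$, so
\eqref{eq:example} gives $X = (\delta - J_{(b)})/(7/4 - qL)$. As $q \to 0$, we
have $J_{(b)} \to 4/3$ and hence $X \to 4$.
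\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:markov}}
\begin{proof}
For $u = \eta_k(Lx+r)$, completing the square with $V_1$ on the event $\eta_k=1$
and using \eqref{eq:coupled} gives
\begin{multline}
\E\left[\|x\|_W^2 + \|u\|_U^2 + \|Ax+Bu\|_{V_{\eta_k}}^2
\,\middle|\, \eta_{k-1}=i\right] \\
= \|x\|_{V_i}^2 + \pi_{i1}\|r\|_G^2. \label{eq:msquare}
\end{multline}
With $r=0$, we see that $V_i \succeq W$ and that the quadratic form
$\|\cdot\|^2_{V_{\eta_{k-1}}}$ contracts in conditional mean under $A_k$. So
$\E\|\Phi_{k,d}\|^2 \le c\,\theta^d$ with $\theta<1$, and
\eqref{eq:series1}--\eqref{eq:series2} converge as before.

\noindent\textit{Part 1}: Given $\eta_{k-1}$, the pair $(x_k,r_k)$ with
$r_k = \Delta u_k - Le_k$ is independent of $\eta_k$. Also, $r_k$ is independent
of the drops. Averaging \eqref{eq:msquare} as in Theorem \ref{thm:cost} gives
$\bar J = \E[\tr(V_{\eta_k}Q)] + q\,\E\|r_k\|_G^2$, which is the stated cost.

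\noindent\textit{Part 2}: As in Theorem \ref{thm:corr},
$\mathcal{D}(\Gamma) = \E\|Cx'_k\|^2$. With
$T_d \triangleq C\Phi_{k,d-1}\eta_{k-d}B$, the series \eqref{eq:series1} gives
\begin{equation*}
\mathcal{D}(\Gamma) = \sum_{d,l\ge1}\tr\left(\E[T_l^TT_d]\,\Gamma(d-l)\right).
\end{equation*}
The coefficients are absolutely summable by the Cauchy-Schwarz inequality, and
$\Gamma(-d) = \Gamma(d)^T$. So \eqref{eq:linear} holds. Steps 1, 3, and 4 in the
proof of Theorem \ref{thm:main} need only \eqref{eq:linear}, the cost formula,
$q>0$, and $\mathcal{D} \ge 0$. They apply with $J_{(m)}$ in place of $J_{(b)}$.

\noindent\textit{Part 3}: Let $X_i = \E[x'_k{x'_k}^T \,|\, \eta_{k-1}=i]$, so
that $X = (1-q)X_0 + qX_1$. A stationary two state chain is reversible, and hence
$\E[x'_k{x'_k}^T \,|\, \eta_k=i] = \pi_{i0}X_0 + \pi_{i1}X_1$. Since $\Delta u_k$
is independent of $(x'_k,\eta_k)$, \eqref{eq:virtual} yields \eqref{eq:Xi}. The
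difference $(Z_0,Z_1)$ of two solutions satisfies, by iteration,
\begin{equation*}
Z_i = \E\left[\Phi_{k,d}Z_{\eta_{k-d-1}}\Phi_{k,d}^T \,\middle|\,
\eta_{k-1}=i\right]
\end{equation*}
for every $d$. The right side tends to zero, so the solution is unique.
\end{proof}

\end{document}
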